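# The Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

### Entropy, Effective Lipschitz Constants, and the Optimal Validity Radius of Cached Inference

## Abstract

A cache can answer nearby queries on behalf of a model only if the model varies slowly. Lipschitz bounds computed from weights grow exponentially with depth. Magarshak [1] conjectured that the *effective* Lipschitz constant of a well-trained model is instead polynomial in the entropy $H$ of its workload. We determine the true dependence when inputs carry Gaussian noise of size $\sigma$. Up to logarithmic factors it is $H^{1/4}/\sigma$, whatever the depth, width, context length or vocabulary.

We prove: (1) the Bayes predictor has mean squared gradient at most $\sqrt{H/2}/\sigma^2$; (2) at finite radius the conjectured bound fails for the Bayes predictor, but holds for a smoothed near-optimal model that carries its own certificates; (3) on some workloads of near-zero optimal loss, every model with average gradient below $H^{1/4}/(\sigma\,\mathrm{polylog}\,H)$ is essentially guessing.

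Consequently the least achievable error at validity radius $r$ is $\widetilde\Theta(\min\{1,r^2\sqrt H/\sigma^2\})$ in the worst case. The same holds with the dimension $d$ in place of $H$. In particular, on Gaussian-smoothed data, accuracy and adversarial robustness are always compatible well below radius $\sigma d^{-1/4}$, and can be entirely incompatible a polylogarithmic factor above it.

## 1 Introduction

### 1.1 The Problem: Certificates That Ignore the Workload

The LAWS architecture [1] stores cheap *experts*, such as a cached output or a Jacobian correction, at previously seen inputs called *signposts*. Each expert is certified through a product of layer norms, which can be exponential in the depth.

The main question left open in [1] is whether a trained model is much smoother than this on its actual workload. Conjecture 1 there predicts that the local Lipschitz constant, averaged over the workload, is $\mathrm{poly}(H)$ when the cross-entropy is near zero.

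Behind it lies a question that does not mention any architecture: *how steep must a predictor be in order to be accurate?*

### 1.2 The Proposal: A Fourth-Root Law

A loss measured on finitely many embedded prompts says nothing about the model between them, so some assumption is needed. We assume that inputs carry isotropic Gaussian noise, as in noise-augmented training. The finite distribution of clean inputs and labels is arbitrary.

Cauchy–Schwarz bounds the typical gradient of the optimal predictor by $O(\sqrt H/\sigma)$. We show that the correct order is $H^{1/4}/\sigma$, and that no choice of model improves the exponent. For prompts with $10^4$ nats of entropy, the smoothed optimal model has effective Lipschitz constant below $12/\sigma$.

### 1.3 The Coding Parallel

Think of the input as a message arriving gradually over a noisy channel. The information that the receiver collects fluctuates by about $\sqrt H$ nats. We show that an optimal predictor responds to a change of noise level only through this fluctuation. Raising the noise variance by a small multiple of $\sigma^2/\sqrt H$ therefore costs little accuracy, and the added noise buys smoothness at scale $\sigma H^{-1/4}$.

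For the converse, a code run exactly at capacity behaves like a fair coin that either delivers its message or hides it. We send one share of the label through each of many such codes. The label is then almost always recoverable, yet almost every input lies close to one from which it is not.

### 1.4 Overview of Contributions

1. **Entropy–Sensitivity Inequality** (Theorem 1): the Bayes predictor has root-mean-square gradient $O(H^{1/4}/\sigma)$.
2. **Fragility of the Exact Optimum** (Proposition 1): its effective Lipschitz constant at finite radius is not bounded in terms of $H$.
3. **Self-Certification from Variance** (Theorem 2): a smoothed model has sound local certificates whose average size is controlled by $H$ and the training error.
4. **Accuracy Requires Steepness** (Theorem 3): a matching lower bound for all models.
5. **The Fourth-Root Law** (Theorem 4): the optimal error at every radius, up to logarithms.
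6. **Token Sensitivity** (Theorem 5): an analogue for random token substitution.

**Organization.** Section 2 fixes notation. Sections 3 and 4 prove the upper bounds, Section 5 the lower bound, and Section 6 combines them. Section 7 treats token noise. Sections 8–10 cover prior work, open problems and limitations. No theorem of [1] is used.

## 2 Background

### 2.1 Workloads and Models

A *workload* is a random pair $(X,T)$. The embedded input $X$ takes finitely many values in $\mathbb R^d$, and the label $T$ lies in a finite set $V$, each label having positive probability. The observed input is
$$Y=Y_\sigma=X+\sigma Z,$$
where $Z$ is an independent standard Gaussian vector. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants. Put
$$H_\sigma=\min\{I(X;Y_\sigma),\,d\}\le\min\{H(X),\,d\}.$$
This quantity is non-increasing in $\sigma$.

A *model* is a measurable map from $\mathbb R^d$ to probability vectors on $V$. The *Bayes predictor* $f=f_\sigma$ has coordinates $f_t(y)=P(T=t\mid Y=y)$. It minimizes both the cross-entropy and the Brier loss, and we write $R_\sigma=\mathbb E|e_T-f(Y)|^2$ for its Brier loss. Any model $F$ has excess Brier loss $\mathbb E|F(Y)-f(Y)|^2$. By Pinsker's inequality, this is at most its excess cross-entropy.

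**Definition 1 (Effective Lipschitz Constant and Cache Error).** For a continuous model $g$ and a radius $r>0$, let
$$\Lambda_r(g)=\mathbb E\sup_{0<|u|\le r}\frac{|g(Y+u)-g(Y)|}{|u|},\qquad \mathcal E_r(g)=\mathbb E\sup_{|u|\le r}|g(Y+u)-f(Y)|^2 .$$

The first quantity is that of [1, Conjecture 1], with perturbations ranging over embedding space. The second is small exactly when $g$ is both near-optimal and nearly constant around a typical signpost.

### 2.2 Three Gaussian Facts

Let $W$ be a standard Brownian motion in $\mathbb R^d$, independent of $(X,T)$.

**(G1) Integration by parts** [2, §1.3]. If $\Psi$ is smooth with bounded gradient and $u$ is bounded and adapted, then
$$\mathbb E\Big[\Psi(W_1)\int_0^1\langle u_s,dW_s\rangle\Big]=\int_0^1\mathbb E\langle\nabla\Psi(W_1),u_s\rangle\,ds .$$

**(G2) The I-MMSE identity** [3]. If $\hat X_s=\mathbb E[X\mid sX+\sigma W_s]$, then
$$\int_0^1\mathbb E|X-\hat X_s|^2\,ds=2\sigma^2I(X;Y).$$

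**(G3) Rotation.** Let $Z'$ be an independent copy of $Z$, and put $Z^\alpha=Z\cos\alpha+Z'\sin\alpha$ for $0\le\alpha\le\pi/2$. For Lipschitz $G$,
$$\mathbb E|G(Z^\alpha)-G(Z)|\le\alpha\,\mathbb E|\nabla G(Z)|.$$
This follows by integrating along the arc, whose velocity is a standard Gaussian independent of its position [4]. For square-integrable $G$, the Hermite expansion gives
$$0\le\operatorname{Var}\mathbb E[G(Z)\mid Z^\alpha]\le\operatorname{Cov}(G(Z),G(Z^\alpha)).$$

### 2.3 Secret Sharing

A *threshold formula* $\Phi:\{0,1\}^n\to\{0,1\}$ is a tree of gates of the form "at least $j$ of $k$", with $n$ distinct variables at its leaves. Let $q>n$ be prime. Applying Shamir's scheme at each gate [5, 6] splits a secret bit into $n$ random shares in $\mathbb F_q$ with the following property. The shares in a set $S$ determine the secret if $\Phi(1_S)=1$, and are independent of it otherwise.

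## 3 The Entropy–Sensitivity Framework

**Theorem 1 (Entropy–Sensitivity Inequality).** *Let $\ell$ be the Brier loss $|e_T-f(Y)|^2$ or the log loss $-\log f_T(Y)$, and let $L(\sigma)=\mathbb E\ell$. For every workload and every $\sigma>0$,*
$$\sigma L'(\sigma)\le\sqrt{2H_\sigma\operatorname{Var}\ell}.\tag{1}$$
*The left side equals $2\sigma^2\,\mathbb E\sum_t|\nabla f_t|^2$ for the Brier loss and $\sigma^2\,\mathbb E\sum_t|\nabla f_t|^2/f_t$ for the log loss. In particular,*
$$\mathbb E\|Df(Y)\|_F^2=\frac{dR_\sigma}{d(\sigma^2)}\le\frac{\sqrt{H_\sigma/2}}{\sigma^2}.\tag{2}$$

*Proof.* **Step 1: optimality.** Bayes' formula gives
$$\nabla f_t(y)=\sigma^{-2}\operatorname{Cov}(1_{T=t},X\mid Y=y).\tag{3}$$
Regard $\ell$ as a function of $(T,y,\sigma)$. Since $X$ has finite support, $\nabla_y\ell$ is bounded and $\partial_\sigma\ell$ grows at most linearly in $y$, locally uniformly in $\sigma$. We may therefore differentiate under expectations.

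For any derivative $\partial$ in $y$ or $\sigma$,
$$\partial\ell=-\sum_t(1_{T=t}-f_t)\,w_t\,\partial f_t,$$
where $w_t=2$ for the Brier loss and $w_t=1/f_t$ for the log loss. Hence $\mathbb E[\partial\ell\mid Y]=0$. Writing $G=\nabla_y\ell$ and $\sigma Z=Y-X$, we get
$$\sigma L'(\sigma)=\mathbb E\langle G,\sigma Z\rangle=-\mathbb E\langle G,X\rangle=\sigma^2\,\mathbb E\sum_tw_t|\nabla f_t|^2,\tag{4}$$
where the last equality uses (3).

**Step 2: subtracting the running estimate.** Realize $Z=W_1$. The estimate $\hat X_s$ is a function of
$$sX+\sigma W_s=sY+\sigma(W_s-sW_1).$$
The bridge $W_s-sW_1$ is independent of $(X,T,Y)$, and $\mathbb E[G\mid Y]=0$. Thus $\mathbb E\langle G,\hat X_s\rangle=0$ for every $s$. Define
$$\Xi=\frac1\sigma\int_0^1\langle X-\hat X_s,\,dW_s\rangle .$$
Applying (G1) conditionally on $(X,T)$ gives
$$\mathbb E[\ell\,\Xi]=\int_0^1\mathbb E\langle G,X-\hat X_s\rangle\,ds=\mathbb E\langle G,X\rangle=-\sigma L'(\sigma).$$
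The variable $\Xi$ has mean zero. By the Itô isometry and (G2), $\mathbb E\,\Xi^2=2I(X;Y)$. Cauchy–Schwarz now proves (1) with $I(X;Y)$ in place of $H_\sigma$.

**Step 3: dimension.** Gaussian integration by parts in (4) also gives $\sigma L'=\mathbb E[\ell\,(|Z|^2-d)]$. Since $\operatorname{Var}|Z|^2=2d$, this proves (1) with $d$ in place of $H_\sigma$.

Finally, the Brier loss lies in $[0,2]$, so its variance is at most $1$. This gives (2). $\square$

**Remark 1 (What Optimality Adds).** Applying Cauchy–Schwarz directly to (3) gives only
$$\mathbb E\|Df\|_F^2\le\sigma^{-4}\,\mathbb E|X-\hat X_1|^2\le2H_\sigma/\sigma^2 .$$
Theorem 1 replaces $H_\sigma$ by its square root at every noise level, including the location of a phase transition. It also shows that $R_\sigma$ cannot change by a constant within a relative noise window much narrower than $H^{-1/2}$.

The gradient bound does not extend to finite perturbations of $f$ itself.

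**Proposition 1 (Fragility of the Exact Optimum).** *Let $\sigma=1$ and fix $r>0$. There are two-label workloads with $H(X)\to0$ and $H(T\mid Y)\to0$, but $\Lambda_r(f)\to\infty$.*

*Proof.* Let $d\to\infty$, $a=\sqrt{2\log d}$ and $\beta=a^{-3}$. With probability $1-\beta$, set $(X,T)=(0,0)$. Otherwise set $(X,T)=(ae_j,1)$, with $j$ uniform in $[d]$. Since $\beta\log d\to0$, we have $H(T\mid Y)\le H(X)\to0$.

The posterior odds of $T=1$ are
$$O(y)=\frac{\beta}{1-\beta}\sum_je^{a(y_j-a)}.$$
Given $X=0$, their mean is $\beta/(1-\beta)$, so $f_1(Y)\le1/4$ with probability $1-o(1)$.

The Gaussian tail estimate gives $d\cdot P(Z_1\ge a-2a^{-1}\log a)\ge ca\to\infty$. So, with probability $1-o(1)$, some coordinate of $Y$ reaches this level. Raising it by $5a^{-1}\log a$ makes $O\ge1$, and hence $f_1\ge1/2$. For large $a$ this perturbation is shorter than $r$. Therefore $\Lambda_r(f)\ge(1-o(1))\,a/(20\log a)$. $\square$

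## 4 Self-Certifying Experts

A small sacrifice of accuracy removes this fragility. We train at a slightly higher noise level and average over the difference, as in randomized smoothing [7, 8].

**Definition 2 (Smoothed Model and Its Experts).** For a model $F$ and a radius $r$, put
$$g(y)=\mathbb EF(y+rZ'),\qquad v(y)=\mathbb E|F(y+rZ')-g(y)|^2 .$$
The *order-$k$ expert* $P_{k,y}(u)$ at signpost $y$ is the degree-$k$ Taylor polynomial of $u\mapsto g(y+u)$. Its *certificate* is $v(y)$.

Orders $0$ and $1$ correspond to the constant and Jacobian experts of [1].

**Theorem 2 (Self-Certification from Variance).**

*(a) For every model $F$, the model $g$ is globally $1/r$-Lipschitz. For all $y$, $u$ and $k\ge0$,*
$$|g(y+u)-P_{k,y}(u)|^2\le v(y)\sum_{j>k}\frac{(|u|/r)^{2j}}{j!}.$$

*(b) Suppose $F$ has excess Brier loss or excess cross-entropy at most $\varepsilon$ at noise level $\tau=\sqrt{\sigma^2+r^2}$. Then*
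$$\mathbb E|g(Y)-f(Y)|^2+\mathbb E\,v(Y)\le\eta,\qquad\text{where }\ \eta=\varepsilon+\frac{r^2}{\sigma^2}\sqrt{H_\sigma/2}.$$

*Proof.* **Part (a).** This is the Chapman–Robbins argument [9], applied to Hermite remainders. With $w=u/r$,
$$g(y+u)=\mathbb E\big[F(y+rZ')\,e^{\langle w,Z'\rangle-|w|^2/2}\big].$$
Expand the exponential as $\sum_jh_j$, where $h_j$ is homogeneous of degree $j$ in $w$. The $h_j$ are orthogonal, $h_0=1$, and $\mathbb Eh_j^2=|w|^{2j}/j!$. The Taylor remainder is therefore
$$\mathbb E\Big[(F(y+rZ')-g(y))\sum_{j>k}h_j\Big],$$
and Cauchy–Schwarz gives the stated bound. Taking $k=0$ and $u\to0$ gives $\|Dg(y)\|_{\rm op}\le\sqrt{v(y)}/r\le1/r$.

**Part (b).** The left side equals $\mathbb E|F(Y+rZ')-f(Y)|^2$. Since $f(Y)=\mathbb E[e_T\mid Y,Z']$, this equals
$$\mathbb E|e_T-F(Y+rZ')|^2-R_\sigma\le\varepsilon+R_\tau-R_\sigma .$$
Integrate (2) from $\sigma^2$ to $\sigma^2+r^2$, using that its right side is non-increasing in $\sigma$. $\square$

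**Corollary 1 (Effective Lipschitz Concentration).** *In the setting of Theorem 2(b),*
$$\Lambda_r(g)^2\le(e-1)\Big(\frac{\varepsilon}{r^2}+\frac{\sqrt{H_\sigma/2}}{\sigma^2}\Big),\qquad\mathcal E_r(g)\le e\,\eta .$$

*Proof.* For $|u|\le r$, part (a) gives $|g(y+u)-g(y)|^2\le(e-1)\,v(y)|u|^2/r^2$. Part (b) and Jensen's inequality then give the first bound. For the second, use
$$\big(|g-f|+\sqrt{(e-1)v}\big)^2\le e\,\big(|g-f|^2+v\big).\qquad\square$$

Taking $F=f_\tau$ gives $\Lambda_r(g)\le1.11\,H^{1/4}/\sigma$. Exact training is not needed. At radius $r=\sigma\sqrt\varepsilon\,H^{-1/4}$, any network with excess loss $\varepsilon$ yields $\Lambda_r(g)=O(H^{1/4}/\sigma)$ and $\mathcal E_r(g)=O(\varepsilon)$, whatever its weights.

## 5 Hard Workloads: Construction and Theory

In this section $\sigma=1$ and $T$ is uniform on $\{\pm1\}$. We identify a two-label model with the mean label that it predicts, so that $f(Y)=\mathbb E[T\mid Y]\in[-1,1]$. This multiplies output distances by $\sqrt2$.

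For $X\in\{\pm1\}^d$, let $\xi=X\odot Z$ be the coordinatewise product. It is standard Gaussian and independent of $(X,T)$.

### 5.1 Embedding a Formula in a Posterior

**Lemma 1 (Formula Embedding).** *Let $\Phi$ be a threshold formula with $n$ leaves, and let $m\ge n$ exceed an absolute constant. There are a set $B\subset\mathbb R^m$ of Gaussian measure $1/2$ and a workload with $X\in\{\pm1\}^{nm}$ such that*
$$\mathbb E\big(f(Y)-T\,\Phi(b)\big)^2\le C\sqrt{n/m}\,\log m .$$
*Here $b_j=1_B(\xi_j)$, and $\xi_1,\dots,\xi_n\in\mathbb R^m$ are the blocks of $\xi$.*

*Proof.* **Step 1: one block.** Let $Q$ be the density of a uniform point of $\{\pm1\}^m$ plus standard Gaussian noise. For $x\in\{\pm1\}^m$, the density of $x+Z$ is $Q(y)e^{\iota(x,y)}$, where
$$\iota(x,y)=\sum_{i=1}^m\log\frac2{1+e^{-2x_iy_i}} .$$
For each $y$, the average of $e^{\iota(x,y)}$ over uniform $x$ is $1$.

The variable $S=\iota(x,x+Z)$ is a function of $x\odot Z$ alone. It is a sum of $m$ independent copies of a fixed continuous variable with positive mean and finite third moment. Let $\theta$ be its median, which is positive for large $m$. Set
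$$B=\{S\ge\theta\},\qquad M=\lceil e^\theta\rceil,\qquad a=3\log m .$$
Then $0\le\log M-\theta\le1$. By the Berry–Esseen theorem,
$$P(|S-\theta|\le a+1)\le Cm^{-1/2}\log m.\tag{5}$$

**Step 2: the workload.** Choose a prime $q$ with $n<q\le2n$, and share $T$ according to $\Phi$. For each leaf $j$, independently draw a codebook of independent uniform words
$$x_j(w,u)\in\{\pm1\}^m,\qquad w\in\mathbb F_q,\ u\in[M].$$
Block $j$ of $X$ is $x_j(w_j,u_j)$, where $w_j$ is the $j$th share and $u_j$ is an independent uniform index. This is a wiretap code [10].

The predictor $f$ knows the codebooks. Until the last step, expectations also average over them. Write $\varphi(p)$ for the probability that $\Phi=1$ on independent Bernoulli$(p)$ inputs.

**Step 3: what can be decoded.** Decode a block when exactly one index $(w,u)$ has $\iota\ge\log M+a$. A word that was not sent is independent of the output, so it passes this test with probability at most $e^{-a}/M$. The probability that any unsent word passes, in any block, is at most
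$$\beta=nqe^{-a}\le2/m .$$
Outside this event every decoded share is correct, and block $j$ is decoded exactly when
$$b_j^-:=1\{S(\xi_j)\ge\log M+a\}=1 .$$
Note that $b^-_j\le b_j$, and put $p^-=P(b_j^-=1)$.

Let $\hat f(Y)\in\{-1,0,1\}$ be the label reconstructed from the decoded shares, or $0$ if reconstruction fails. Then $\hat f=T\Phi(b^-)$ except with probability at most $\beta$.

**Step 4: what stays hidden.** Let $p_w$ be the density of a block's output given share $w$, and let $\kappa=\int\min_wp_w$. We bound $\kappa$ by the truncation used in channel resolvability [11]. Dropping the block index, $p_w\ge QL_w$, where
$$L_w(y)=\frac1M\sum_ue^{\iota(x(w,u),y)}\,1\{\iota(x(w,u),y)\le\log M-a\}.$$
For fixed $y$, the $L_w(y)$ have a common mean $\mu(y)$ and variance at most $e^{-a}$ over the codebook. Hence $\mathbb E\min_wL_w(y)\ge\mu(y)-\sqrt{qe^{-a}}$. Integrating against $Q$ gives
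$$\mathbb E\kappa\ge P(S\le\log M-a)-2/m.\tag{6}$$

The block can be simulated from a channel that erases the share with probability $\kappa$. On an erasure, sample from $\min_{w}p_{w}$, normalized. Otherwise, sample from the normalized remainder of $p_w$.

Given the output of these erasure channels, the conditional mean of $T$ is $T$ if the surviving set satisfies $\Phi$, and $0$ otherwise. Jensen's inequality and the independence of the codebooks now give
$$\mathbb Ef^2\le\varphi(p^+),\qquad p^+=1-\mathbb E\kappa .$$

**Step 5: comparison.** Since $\mathbb Ef\hat f=\mathbb ET\hat f$, Steps 3 and 4 give
$$\mathbb E(f-\hat f)^2\le\varphi(p^+)-\varphi(p^-)+5\beta,$$
$$\mathbb E(\hat f-T\Phi(b))^2\le\varphi(\tfrac12)-\varphi(p^-)+4\beta .$$
By (5) and (6), $p^-\ge\frac12-\gamma$ and $p^+\le\frac12+\gamma$, with $\gamma=Cm^{-1/2}\log m\le\frac14$. For $p\in[\frac14,\frac34]$,
$$0\le\varphi'(p)=\frac{\operatorname{Cov}_p(\Phi,\sum_jb_j)}{p(1-p)}\le2\sqrt n .$$
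The claimed bound thus holds on average over the codebooks. Fix codebooks for which it holds. $\square$

### 5.2 Small Formulas That Are Sensitive to Noise

The next construction is due to Mossel and O'Donnell [12]. We include a proof of the version we need.

**Lemma 2 (Recursive Majority).** *For $\rho_0>0$ and $0<\delta\le1/100$, there is a formula $\Phi_0$ of odd majority gates with at most $C_{\rho_0}\delta^{-2}\log^4(1/\delta)$ leaves and the following property. If the bits of a uniform input are flipped independently with a common probability in $[\delta,1/2]$, the two outputs have correlation at most $\rho_0$.*

*Proof.* The output flip probability of a Boolean function is non-decreasing in the input flip probability on $[0,1/2]$, and is at most $1/2$ there [13, §2.4]. Odd majorities are balanced, so we may argue level by level.

Consider a majority of odd arity $k\le1/\delta_j$, with inputs flipped at rate $\delta_j$. The event that exactly one input flips and the others are tied has probability
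$$k\delta_j(1-\delta_j)^{k-1}\binom{k-1}{(k-1)/2}2^{-(k-1)}\ge\frac{k\delta_j}{e\sqrt{2k}}\ge\frac{\delta_j\sqrt k}4 .$$

Start from $\delta_0=\delta$. While $\delta_j<1/100$, add a level whose arity $k_j$ is the largest odd integer at most $1/\delta_j$, and put $\delta_{j+1}=\delta_j\sqrt{k_j}/4$. Since $k_j\ge1/(2\delta_j)$, we have $36\delta_{j+1}\ge\sqrt{36\delta_j}$. The process therefore stops after $J\le\lceil\log_2\log(1/\delta)\rceil$ levels. The number of leaves is
$$\prod_{j<J}k_j=16^J(\delta_J/\delta)^2\le16\,\delta^{-2}\log^4(1/\delta).$$

The output correlation $\rho$ is now at most $0.98$. Each further level of three-input majorities replaces $\rho$ by $(3\rho+\rho^3)/4\le0.991\rho$. A number of such levels depending only on $\rho_0$ completes the formula. $\square$

### 5.3 The Lower Bound

**Theorem 3 (Accuracy Requires Steepness).** *For every $\varepsilon\in(0,1/4]$ there is $c_\varepsilon>0$ such that, for all large $d$, some workload with $X\in\{\pm1\}^d$ has both of the following properties.*

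*(a) $\mathbb E(T-f(Y))^2\le\varepsilon^2$ and $H(T\mid Y)\le\varepsilon$.*

*(b) Every Lipschitz function $g:\mathbb R^d\to[-1,1]$ with*
$$\mathbb E|\nabla g(Y)|\le K:=c_\varepsilon\,d^{1/4}/\log^{5/2}d$$
*satisfies $|\mathbb E[Tg(Y)]|\le\varepsilon$.*

*Proof.* **Parameters.** Put
$$k=\lceil\log_2(2/\varepsilon^2)\rceil,\qquad\omega=2^{-k},\qquad N=\Big\lceil\frac{3\pi K}{2\varepsilon\omega}\Big\rceil,\qquad\alpha=\frac\pi{2N}.$$
Then $\alpha K\le\varepsilon\omega/3$. Take $\Phi_0$ from Lemma 2 with $\delta=1/(2N)$ and $\rho_0=\varepsilon^2/(18k)$. Let $\Phi$ be the OR of $k$ copies of $\Phi_0$ on disjoint variables. It has $n\le C_\varepsilon K^2\log^4K$ leaves.

Apply Lemma 1 with $m=\lceil C'_\varepsilon\,n\log^2K\rceil$, where $C'_\varepsilon$ is large enough that
$$\|f(Y)-T\Phi(b)\|_{L^2}\le\varepsilon\omega/3.\tag{7}$$
If $c_\varepsilon$ is small, then $nm\le C''_\varepsilon K^4\log^{10}K\le d$. Pad $X$ to length $d$ with constant coordinates.

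Let $A=\{\Phi(b)=0\}$. This event depends only on $\xi$ and has probability $\omega\le\varepsilon^2/2$.

**Part (a).** By (7), $\|T-f\|_{L^2}\le\sqrt\omega+\varepsilon\omega/3\le\varepsilon$. A sign with mean $z$ has entropy at most $\sqrt{1-z^2}$. Hence
$$H(T\mid Y)\le\sqrt{1-\mathbb Ef^2}=\|T-f\|_{L^2}\le\varepsilon .$$

**Part (b).** We show that $g$ has almost no advantage on $A$, and then that conditioning on $A$ hardly changes its advantage.

Since $T1_A=T-T\Phi(b)$, (7) gives
$$|\mathbb E[Tg(Y)1_A]|=\big|\mathbb E[g(Y)(f(Y)-T\Phi(b))]\big|\le\varepsilon\omega/3 .$$
Put $Y^\alpha=X+Z^\alpha$ and $\xi^\alpha=X\odot Z^\alpha$. By (G3), $\mathbb E|g(Y^\alpha)-g(Y)|\le\alpha K$. Therefore
$$|\mathbb E[Tg(Y^\alpha)1_A]|\le2\varepsilon\omega/3.\tag{8}$$

Passing from $\xi$ to $\xi^\alpha$ flips the uniform bits $b_j$ independently, with some probability $\delta'$. By (G3), $\delta'\le1/2$. For a lower bound we use the argument of Kindler and O'Donnell [14]. In the chain $\xi^0,\xi^\alpha,\dots,\xi^{N\alpha}$, consecutive pairs have the same law and the two ends are independent. Thus $N\delta'\ge1/2$, that is, $\delta'\ge\delta$.

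By Lemma 2, each copy of $\Phi_0$ outputs $0$ at both $\xi$ and $\xi^\alpha$ with probability at most $(1+\rho_0)/4$. So (G3) gives
$$\operatorname{Var}P(A\mid\xi^\alpha)\le\omega^2\big((1+\rho_0)^k-1\big)\le(\varepsilon\omega/3)^2 .$$

The pair $(\xi,\xi^\alpha)$ is independent of $(X,T)$. The variable $Tg(Y^\alpha)$ is a function of $(X,T,\xi^\alpha)$, is bounded by $1$, and has the same law as $Tg(Y)$. Hence
$$\big|\mathbb E[Tg(Y^\alpha)1_A]-\omega\,\mathbb E[Tg(Y)]\big|\le\mathbb E|P(A\mid\xi^\alpha)-\omega|\le\varepsilon\omega/3 .$$
Combine this with (8) and divide by $\omega$. $\square$

The Bayes predictor has $\mathbb E[Tf]\ge1-\varepsilon^2$, so $\mathbb E|\nabla f|>K$ on this workload. Thus (2) is tight up to logarithms, even for the first moment of the gradient. Since $\Lambda_r(g)\ge\mathbb E|\nabla g|$, the exponent in Corollary 1 is also optimal.

## 6 The Fourth-Root Law

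**Theorem 4 (Fourth-Root Law).** *Let $\sigma>0$.*

*(a) For every workload and every $r>0$, some continuous model satisfies*
$$\mathcal E_r(g)\le\frac{2r^2\sqrt{\min\{H(X),d\}}}{\sigma^2}.$$

*(b) For every large $H$ there is a two-label workload, with entropy and dimension at most $H$, such that for every $r>0$ and every continuous model,*
$$\mathcal E_r(g)\ge c\,\min\Big\{1,\ \frac{r^2\sqrt H}{\sigma^2\log^5H}\Big\}.$$

*Proof.* **Part (a).** Apply Corollary 1 with $F=f_\tau$, noting that $e/\sqrt2<2$.

**Part (b).** Rescale to $\sigma=1$. Take the workload of Theorem 3 with $d=\lfloor H\rfloor$ and $\varepsilon=1/4$; its entropy is at most $d\log2$. In the scalar notation of Section 5, define
$$\Delta(y)=\max_{|u|\le r}|g(y+u)-f(y)|,\qquad g_t(y)=\max_{|u|\le t}g(y+u),\qquad\tilde g=\frac1r\int_0^rg_t\,dt .$$
Then $|\tilde g-f|\le\Delta$. If $|y'-y|=h$, then $g_t(y')\le g_{t+h}(y)$, and so
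$$\tilde g(y')-\tilde g(y)\le\frac hr\big(g_{r+h}(y)-g(y)\big).$$
Thus $\tilde g$ is Lipschitz, and $|\nabla\tilde g|\le2\Delta/r$ almost everywhere.

Suppose $\mathbb E\Delta\le1/2$. Then $\mathbb E[T\tilde g]\ge\frac{15}{16}-\frac12>\frac14$, so Theorem 3(b) forces $2\,\mathbb E\Delta/r>K$. In either case $\mathbb E\Delta\ge\frac12\min\{1,rK\}$. Finally, $\mathcal E_r(g)=\frac12\mathbb E\Delta^2\ge\frac12(\mathbb E\Delta)^2$. $\square$

The *adversarial error* of a classifier at radius $r$ is the probability that it assigns a label other than $T$ to some point within distance $r$ of $Y$.

**Corollary 2 (Critical Radius for Robust Classification).**

*(a) Every two-label workload has a classifier whose adversarial error at radius $r$ exceeds the ordinary Bayes error by at most $2(rH_\sigma^{1/4}/\sigma)^{1/2}$.*

*(b) For every $\varepsilon\in(0,1/4]$ and all large $d$, some workload in $\mathbb R^d$ has Bayes error at most $\varepsilon$, while every classifier has adversarial error at least $\frac12-\varepsilon$ at radius $C_\varepsilon\,\sigma d^{-1/4}\log^{5/2}d$.*

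*Proof.* **Part (a).** Take $g$ from Theorem 4(a), in scalar notation, so that $\mathbb E\Delta\le2rH_\sigma^{1/4}/\sigma$. Consider the classifier $\operatorname{sign}(g-z)$, with $z$ uniform in $[-w,w]$.

Unless $|f(Y)-z|\le\Delta(Y)$, it equals $\operatorname{sign}(f(Y)-z)$ on the whole ball around $Y$. The latter rule has error at most the Bayes error plus $|z|$. The average excess is thus at most $w/2+\mathbb E\Delta/w$. Optimize $w$ and fix a good $z$.

**Part (b).** Rescale to $\sigma=1$ and use Theorem 3 with $r=1/K$. The Bayes error is $\mathbb E(1-|f|)/2\le\varepsilon^2/2$.

Given a classifier, let $g$ be the signed distance to its decision boundary, divided by $r$ and clipped to $[-1,1]$. This function is $K$-Lipschitz, and $Tg(Y)=1$ whenever the classifier is correct on the whole ball. That event therefore has probability at most $(1+\mathbb E[Tg])/2\le(1+\varepsilon)/2$. $\square$

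**Remark 2 (Nearly Singular, Yet Close).** The two class distributions in Theorem 3 are mixtures of standard Gaussians at total variation distance $\mathbb E|f|\ge1-\varepsilon^2$. Kantorovich duality for the metric $\min\{2,K|y-y'|\}$ shows that they can nevertheless be coupled within distance $2/K=\widetilde O(d^{-1/4})$, with probability at least $1-\varepsilon$.

## 7 Token Noise and the Cinderella Effect

The Cinderella effect of [1] concerns tokens that look negligible but later decide the output. We ask the corresponding question for optimal predictors.

Let $X$ be a string of $n$ tokens from an alphabet of size $q\ge2$. Form $Y$ by replacing each token independently, with probability $p\in(0,1/2]$, by a uniform token. Let $f$ be the Bayes predictor, and let $Y^{(i)}$ be $Y$ with token $i$ replaced by a fresh uniform one. The *average sensitivity* is
$$\mathrm{AS}=\sum_is_i,\qquad s_i=\mathbb E|f(Y^{(i)})-f(Y)|^2 .$$

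**Theorem 5 (Token Sensitivity).** *For every $n$, with $I=I(X;Y)\le H(X)$,*
$$\mathrm{AS}\le\min\big\{\sqrt{3qI/p^3},\ 8I/p\big\}.$$

*Proof.* Let $P_x$ be the law of a noisy token whose clean value is $x$. Let $a_i$ be the most likely value of $X_i$ given $Y_{<i}$, and put $D=\sum_iP(a_i\ne X_i)$.

**Step 1: few wrong guesses.** Condition on $Y_{<i}$, and let $\pi$ be the law of $X_i$. Relative entropy dominates squared Hellinger distance, which dominates squared total variation. Distinct laws $P_x$ are at total variation distance $1-p$. Hence the conditional mutual information between $X_i$ and $Y_i$ is at least
$$\tfrac12\sum_{x,x'}\pi_x\pi_{x'}\big|\sqrt{P_x}-\sqrt{P_{x'}}\big|^2\ge\tfrac12(1-p)^2\big(1-\max_x\pi_x\big).$$
The chain rule gives $D\le2I/(1-p)^2$.

**Step 2: optimality.** Let $\ell$ be the Brier loss and $R=\mathbb E\ell$. Let $C_i$, $A_i$ and $U_i$ be the expected losses when $Y_i$ is overwritten by $X_i$, by $a_i$, and by a uniform token, respectively.

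By the definition of the noise, $R=(1-p)C_i+pU_i$. By the optimality of $f$, we have $U_i=R+s_i$ and $A_i\ge R$. Therefore
$$p\,s_i=(1-p)(R-C_i)\le(1-p)(A_i-C_i).\tag{9}$$
Since $\sum_i(A_i-C_i)\le2D$, the linear bound follows.

**Step 3: orthogonality.** We have $A_i-C_i=\mathbb E[\ell\zeta_i]$, where
$$\zeta_i=\frac{1\{Y_i=a_i\}-1\{Y_i=X_i\}}{P_{X_i}(Y_i)} .$$
Given $(X,T)$, the $\zeta_i$ are martingale differences, and
$$\sum_i\mathbb E\zeta_i^2\le\Big(\frac qp+\frac1{1-p}\Big)D\le\frac{3q}{2p}D .$$
As $\operatorname{Var}\ell\le1$, Cauchy–Schwarz gives $\sum_i(A_i-C_i)\le\sqrt{3qD/(2p)}$. Substitute this into (9). $\square$

For a fixed alphabet and noise rate, the square-root bound survives. For large alphabets it can fail, because of tokens that are almost certain in advance.

**Proposition 2 (Cinderella Tokens).** *For $p=1/2$ and every $q\ge8$, there is a workload with $H(X)\le2q\log q$ and $\mathrm{AS}\ge cq$, in which each clean token equals $0$ with probability above $1-2^{-q}$.*

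*Proof.* Use $2^q+1$ blocks of $q$ tokens, and let $T$ be a uniform block index. Block $T$ holds independent uniform nonzero tokens, and all other tokens are $0$. The entropy bound is immediate.

A noisy token is nonzero with probability $\nu_0=(q-1)/(2q)$ outside block $T$, and with probability $\nu_1=1-1/(2q)$ inside it. In both cases its nonzero values are equally likely. A block showing $z$ zeros therefore has posterior weight proportional to $\lambda^z$, where
$$\lambda=\frac{(1-\nu_1)\nu_0}{\nu_1(1-\nu_0)}\le\frac1q .$$
The blocks other than $T$ have expected total weight $2^q(\nu_0/\nu_1)^q\le1$.

Fix $T$ and a position $i$ outside block $T$. The following events are independent.

- Position $i$ is the only zero in its block. This has probability at least $2^{-q}/e$.
- Block $T$ shows no zero. This has probability at least $1/2$.
- The remaining blocks have total weight at most $2$. This has probability at least $1/2$.
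- The fresh token at $i$ is nonzero. This has probability at least $1/2$.

When all four hold, the posterior of the block containing $i$ rises from at most $1/8$ to at least $1/4$. Summing over the $q2^q$ positions gives $\mathrm{AS}\ge cq$. $\square$

This workload attains both bounds of Theorem 5 up to a factor $O(\log q)$.

## 8 Comparison to Prior Work

### 8.1 The Fourth-Root Law vs. LAWS

| Property | LAWS [1] | This paper |
|---|---|---|
| Certificate | Product of layer norms | Local output variance |
| Dependence on depth | Can be exponential | None |
| Effective Lipschitz constant | Conjectured $\mathrm{poly}(H)$ | $O(H^{1/4}/\sigma)$ after smoothing |
| Optimal exponent of $H$ | Not addressed | $1/4$, over all models |

### 8.2 The Fourth-Root Law vs. Robustness Trade-offs

Smoothing as a source of certificates is due to Lécuyer et al. [7] and Cohen et al. [8], and we claim no novelty for Theorem 2(a). Pal and Sulam [15] bound the accuracy lost by smoothing in terms of the geometry of the decision regions. Bhagoji et al. [16] express optimal adversarial error through optimal transport. They and Dobriban et al. [17] solve models with two or three Gaussian classes.

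Our bounds cover all finite mixtures with a common isotropic covariance, with any number of components. To our knowledge, neither the critical scale $\sigma H^{-1/4}$ nor the lower bound at $\sigma d^{-1/4}$ was known. The law of robustness of Bubeck and Sellke [18] addresses a different obstruction, namely fitting noisy samples with few parameters. Theorem 3 applies with unlimited data and parameters.

### 8.3 The Fourth-Root Law vs. Noise-Level Bounds

The closest antecedent of Theorem 1 is sample amplification. Axelrod et al. [19] show that a Gaussian sample can be enlarged by a fraction of order $d^{-1/2}$, or $(s\log d)^{-1/2}$ for $s$-sparse means. The dimension case of (1) reflects the same closeness of nearby Gaussians. That scale also governs the query complexity of diffusion sampling [20, 21], where intrinsic dimension can replace $d$ [22]. Dytso et al. [23] bound the slope of the MMSE in terms of block length.

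Theorem 1 is an inequality for arbitrary priors and labels, in terms of mutual information. Its proof borrows two ideas. Subtracting the receiver's running estimate comes from feedback coding [24]. Bounding a sensitivity by correlation with a short martingale follows O'Donnell and Servedio [25].

## 9 Conjectures and Open Problems

**Conjecture 1 (No Logarithmic Loss).** Theorem 4(b) holds without the factor $\log^5H$.

Our logarithms have two sources: the depth of the formula in Lemma 2 and the decoding margin in Lemma 1.

**Problem 1 (Masked Tokens).** If each token is masked with probability $1/2$, is the total squared effect of unmasking single tokens always $O(\sqrt H)$? Step 3 of Theorem 5 does not apply, because an incorrect token has likelihood zero.

## 10 Discussion and Limitations

Our results concern output probabilities on noisy inputs. They do not bound logits, and they do not show that training reaches small excess loss. The certificate $v(y)$ is an expectation of bounded model outputs, so in practice it is estimated by sampling, with a confidence interval.

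The lower bound is a worst case over workloads and uses exponentially large codebooks. Natural data may allow larger radii. Finally, we determine how far an expert remains valid. How often later queries fall within that distance is a separate property of the traffic.

## 11 Conclusion

Under Gaussian input noise, the entropy of a workload controls how steep an accurate model must be. The exact optimum can be arbitrarily fragile at finite radius. A smoothed near-optimal model has effective Lipschitz constant $O(H^{1/4}/\sigma)$ and can certify this locally, and no model achieves a smaller exponent on all workloads. The validity radius that can be guaranteed from entropy alone is therefore $\sigma H^{-1/4}$, up to logarithmic factors.

## References

[1] G. Magarshak. LAWS: Learning from Actual Workloads Symbolically. arXiv, May 2026.

[2] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

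[3] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[4] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[5] A. Shamir. How to share a secret. *Commun. ACM*, 1979.

[6] J. Benaloh, J. Leichter. Generalized secret sharing and monotone functions. CRYPTO 1988.

[7] M. Lécuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. IEEE S&P 2019.

[8] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. arXiv:1902.02918.

[9] D. Chapman, H. Robbins. Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.*, 1951.

[10] A. Wyner. The wire-tap channel. *Bell Syst. Tech. J.*, 1975.

[11] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

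[12] E. Mossel, R. O'Donnell. On the noise sensitivity of monotone functions. *Random Struct. Algorithms*, 2003.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] G. Kindler, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. CCC 2012.

[15] A. Pal, J. Sulam. Understanding noise-augmented training for randomized smoothing. arXiv:2305.04746.

[16] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. arXiv:1909.12272.

[17] E. Dobriban, H. Hassani, D. Hong, A. Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.

[18] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS 2021.

[19] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315.

[20] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

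[21] S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.

[22] Settling the query complexity of diffusion model sampling. arXiv:2612.31494.

[23] A. Dytso, R. Bustin, D. Tuninetti, N. Devroye, H. V. Poor, S. Shamai. On communication through a Gaussian channel with an MMSE disturbance constraint. arXiv:1603.07628.

[24] J. P. M. Schalkwijk, T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inf. Theory*, 1966.

[25] R. O'Donnell, R. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 2007.
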